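\documentclass[12pt,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\bbC}{{\mathbb C}}
\newcommand{\bbK}{{\mathbb K}}
\newcommand{\bbP}{{\mathbb P}}
\newcommand{\Glin}{\Gamma_{\rm lin}}

\begin{document}
\title{Exact recovery of entropy-regularized optimal transport over networks from incomplete marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
{\bf Abstract.} Mass moves over a strongly connected directed graph with $n$ nodes along a Schr\"odinger bridge. Neither end marginal is known, and only the mass present at a few nodes is recorded. We show that such a record determines the flow in two cases. In the first, waiting is allowed at every node and the edge lengths are generic. Then any single node suffices: $4n+9$ consecutive readings determine every bridge and $2n$ determine almost every bridge, while fewer than $2n-2$ do not. In the second, the prior is any aperiodic chain and the horizon exceeds an explicit threshold. Then a set of nodes determines every bridge if and only if it satisfies Kalman's two rank conditions. The sensitivity to noise is within a factor $32$ of that of a linear problem, and a globally convergent iteration computes the flow. We also obtain a smallest set of sensors and a counterpart for diffusions.
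\end{abstract}
\maketitle

\section{Introduction}

Schr\"odinger bridges are a standard model of entropy-regularized optimal transport over networks, see e.g.\ \cite{PT,GP,CGPT}. Computing a bridge requires the initial and final distributions on all nodes. On a road or computer network, however, the traffic is counted at a few nodes only. Pathan and Pavon \cite{PP} ask what can then be said about the flow. Counts at the two end times do not determine it, so they select the {\em most likely} flow and obtain a completion of the two marginals. That completion depends on the initial law of the prior and need not be the actual one.

A counter, once installed, also reports at the intermediate times. Suppose the actual flow is a regularized optimal transport between two unknown distributions. Which counters, watched for how long, {\em determine} it?

We give two answers. If every node has a loop and the edge lengths are generic, {\em one} counter is enough, wherever it stands and whatever the temperature (Theorem \ref{thm1}). There are $2n-2$ unknowns. We prove that $2n$ consecutive readings recover almost every bridge, that $4n+9$ recover all of them, and that $O(rn)$ readings at $2r-1$ nodes recover any superposition of $r$ bridges. For an arbitrary aperiodic prior, such as the Ruelle--Bowen walk, we characterize the sets of counters that determine all bridges over a sufficiently long horizon. We also find the condition number of this nonlinear inverse problem up to an absolute constant (Theorem \ref{thm2}).

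Sensors at fixed nodes were studied by Mascherpa et al.\ \cite{MHAK,MMKK}. The second of these papers ties uniqueness of an entropy minimizer with free initial marginal to observability of a linear system. This concerns the estimator rather than the actual flow, and the estimator carries no potential on the unobserved final nodes. Here both Schr\"odinger potentials are unknown everywhere, and each reading is a {\em product} of a forward and a backward evolution. Recovery of a flow of measures by a moving sensor is studied in \cite{MdH}.

Products of the same type occur in quantum tomography and phase retrieval \cite{MRFD,BH}, where one separates all $n^2-n+1$ frequencies and thus uses order $n^2$ samples. The theorems of Aeyels and Takens \cite{Ae,Ta} need about twice as many samples as unknowns; see \cite{Ke} for a quantum version. They require a generic observation function, whereas ours is the mass at a prescribed node. Theorem \ref{thm1} nevertheless attains their count up to an additive constant.

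Section \ref{back} recalls discrete bridges and the linear case of half-bridges. Section \ref{one} treats recovery from one node. Section \ref{all} deals with arbitrary priors, noise, an iterative algorithm and sensor placement. The example of Section \ref{ex} shows that genericity and a long horizon cannot both be dispensed with. Diffusions are discussed in Appendix \ref{cont}.

\section{Background on discrete Schr\"odinger bridges}\label{back}

\subsection{Bridges and their readings}

Let $\mathcal G$ be a strongly connected aperiodic directed graph on $\cX=\{1,\ldots,n\}$, with $n\ge3$. Let $M=(m_{xy})$ be a known matrix, positive on the edges and zero elsewhere. The prior on paths is proportional to $p_0(x_0)m_{x_0x_1}\cdots m_{x_{N-1}x_N}$, with $p_0>0$. The Boltzmann prior with lengths $l_{xy}$ and temperature $T$ has $m_{xy}=\exp(-l_{xy}/T)$. The adjacency matrix gives the bridges of the Ruelle--Bowen prior.

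A {\em bridge} is a probability distribution
\begin{equation}\label{bridge}
Q(x_0,\ldots,x_N)=\hat\varphi(x_0)\,m_{x_0x_1}\cdots m_{x_{N-1}x_N}\,\varphi(x_N),\qquad \hat\varphi,\varphi\ge0.
\end{equation}
When $M^N>0$, these are exactly the minimizers of the relative entropy from the prior under prescribed initial and final marginals \cite{GP}. They are then parametrized by the rays of $\hat\varphi$ and $\varphi$, hence by a product of two simplices of total dimension $2n-2$. ``Almost every bridge'' refers to Lebesgue measure on this product. The family does not depend on $p_0$.

The {\em reading} at node $v$ and time $t$ is $q_t(v)=Q(X_t=v)$. For a bridge,
\begin{equation}\label{read}
q_t(v)=(\hat\varphi^\top M^t)(v)\cdot(M^{N-t}\varphi)(v).
\end{equation}
Given a nonempty set $S\subseteq\cX$ of sensors, $q$ denotes the array of readings with $v\in S$ and $0\le t\le N$. We write $\|\cdot\|$ for the Euclidean norm of an array or sequence and $\|\cdot\|_1$ for the $\ell^1$ norm. Let $\Gamma_N\in(0,\infty]$ be the least constant such that
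\[
\|Q-Q'\|_1\le\Gamma_N\,\|q-q'\|\qquad\mbox{for all bridges }Q,Q'.
\]
A property is {\em generic} if it holds outside the zero set of a nonzero polynomial.

\subsection{Half-bridges}

Dividing $M$ by its Perron eigenvalue and conjugating by the diagonal matrix of its right Perron vector gives a stochastic matrix $\Pi$ with the same bridges. Let $\pi$ be its invariant law, and let $\bar\Pi(y,x)=\pi(x)\Pi(x,y)/\pi(y)$ be the reversed chain. Every bridge can be written as
\[
Q(x_0,\ldots,x_N)=\frac1Z\,\mu(x_0)\prod_{t<N}\Pi(x_t,x_{t+1})\,\frac{\eta(x_N)}{\pi(x_N)},
\]
where $\mu,\eta$ are probability row vectors. In these terms,
\begin{equation}\label{read2}
q_t(v)=\frac{(\mu\Pi^t)(v)\,(\eta\bar\Pi^{N-t})(v)}{Z\,\pi(v)},\qquad
Z=\sum_{x,y}\mu(x)\eta(y)\frac{\Pi^N(x,y)}{\pi(y)}.
\end{equation}
If $\eta=\pi$, the readings $(\mu\Pi^t)(v)$ are linear in $\mu$, and similarly if $\mu=\pi$. For these {\em half-bridges}, let $\Glin$ be the least constant such that every real row vector $\alpha$ with zero sum satisfies
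\[
\|\alpha\|_1^2\le\Glin^2\sum_{t\ge0}\sum_{v\in S}(\alpha\Pi^t)(v)^2
\quad\mbox{and}\quad
\|\alpha\|_1^2\le\Glin^2\sum_{t\ge0}\sum_{v\in S}(\alpha\bar\Pi^t)(v)^2 .
\]
Half-bridges are bridges, so $\Gamma_N\ge\Glin$ for every $N$.

If $\alpha\Pi^t$ vanishes on $S$ for all $t$, letting $t\to\infty$ shows that $\alpha$ has zero sum. The same holds for $\bar\Pi$. Hence $\Glin<\infty$ is equivalent to Kalman's conditions
\begin{equation}\label{kalman}
{\rm rank}\,[E,ME,\ldots,M^{n-1}E]={\rm rank}\,[E,M^\top E,\ldots,(M^\top)^{n-1}E]=n,
\end{equation}
where the columns of $E$ are the unit vectors indexed by $S$. If (\ref{kalman}) fails, two distinct half-bridges have the same readings.

\section{Knowledge of the marginals at a single node}\label{one}

\subsection{Spectral form of the readings}

A {\em mixture of $r$ bridges} is a convex combination of $r$ distributions (\ref{bridge}). It describes $r$ commodities that share the network and are counted together. It has the form $G(x_0,x_N)\prod_t m_{x_tx_{t+1}}$, where the matrix $G$ has rank at most $r$.

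Suppose $M$ has distinct nonzero eigenvalues, so that $M=\sum_i\lambda_iu_i\ell_i^\top$ with $\ell_i^\top u_j=\delta_{ij}$. Put $C_{ij}=\lambda_j^N\,u_i^\top G\ell_j$. The map $G\mapsto C$ is linear, injective and rank preserving. Expanding $M^t$ and $M^{N-t}$ gives
\begin{equation}\label{spec}
q_t(v)=\sum_{i,j}C_{ij}\,\ell_i(v)u_j(v)\Big(\frac{\lambda_i}{\lambda_j}\Big)^t,\qquad \sum_vq_t(v)={\rm tr}\,C .
\end{equation}
The first sum has order $n^2$ frequencies. Our task is to show that the rank constraint lets order $n$ samples suffice.

\subsection{Two lemmas on exponential sums}

\begin{lemma}\label{zeros}
Let $k\ge2$ and $L=2k(n+k)$. For generic $\lambda\in\bbC^n$, every complex $n\times n$ matrix $X$ of rank at most $k$ satisfying
\begin{equation}\label{van}
\sum_{i,j}X_{ij}(\lambda_i/\lambda_j)^t=0,\qquad t=0,1,\ldots,L,
\end{equation}
is diagonal.
\end{lemma}

We let the eigenvalues separate so that (\ref{van}) inspects the diagonals of $X$ one after another. Testing a low-rank matrix diagonal by diagonal is an idea of Roth \cite{Ro} and of Forbes and Shpilka \cite{FS}, who design their measurements freely. Here the equations are prescribed, and they see the main diagonal only through its sum.

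{\bf Proof.} {\em Step 1: degeneration.} The set of $\lambda\in(\bbC\setminus\{0\})^n$ for which the conclusion fails is constructible, by Chevalley's theorem. If the lemma is false, this set therefore contains $\{R\ne0\}$ for some nonzero polynomial $R$. This inclusion is a first-order statement, so it persists in every algebraically closed extension of $\bbC$ \cite[Section 3.2]{Ma}.

We use the field $\bbK$ of Puiseux series in $1/z$. Each nonzero element has a rational degree and a complex leading coefficient, and we set $\deg0=-\infty$. Choose nonzero complex numbers $\omega_i$ such that $R(\omega)\ne0$ and the ratios $\omega_i/\omega_j$, $i\ne j$, are pairwise distinct. Put $\lambda_i=\omega_iz^i$. Then $R(\lambda)\neq0$, so some nondiagonal $X\in\bbK^{n\times n}$ of rank at most $k$ satisfies (\ref{van}).

For real $t$, call $\deg X_{ij}+(i-j)t$ the {\em size} of the entry $(i,j)$, and let
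\[
F(t)=\max_{i\ne j}\,\{\deg X_{ij}+(i-j)t\},\qquad 0\le t\le L.
\]
This function is convex and piecewise affine. Let $T_1,\ldots,T_m$ be its maximal intervals of affinity, with nonzero slopes $d_1<\cdots<d_m$. In the interior of $T_h$, the maximum is attained by a fixed set of $s_h$ entries, all with $i-j=d_h$.

{\em Step 2: many entries attain the maximum.} We claim that
\begin{equation}\label{low}
L\le1+\sum_hs_h .
\end{equation}
Collect the diagonal terms of (\ref{van}) into the constant ${\rm tr}\,X$, and consider the maximal intervals of affinity of $\max(F,\deg{\rm tr}\,X)$. At an integer $t$ interior to the interval of slope $d_h$, the leading coefficients of the $s_h$ largest terms must cancel. Their sum is a combination, with nonzero coefficients, of $s_h$ sequences $(\omega_i/\omega_j)^t$ with distinct bases. By Vandermonde's determinant it cannot vanish at $s_h$ consecutive integers. So this interval has at most $s_h-1$ interior integers. There is at most one interval of slope zero, and it has no interior integer, because there ${\rm tr}\,X$ is the only largest term. Each of $1,\ldots,L$ is an interior point or a right endpoint of some interval. This proves (\ref{low}).

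{\em Step 3: the main diagonal.} Let $t_*$ minimize $F$, and let $A=\{i:\deg X_{ii}>F(t_*)\}$. For a permutation $\sigma\ne{\rm id}$ of $A$,
\[
\sum_{i\in A}\deg X_{i\sigma(i)}=\sum_{i\in A}\big[\deg X_{i\sigma(i)}+(i-\sigma(i))t_*\big]<\sum_{i\in A}\deg X_{ii}.
\]
The principal minor on $A$ is therefore nonzero, and $|A|\le k$. Let $Y$ be $X$ with the entries $X_{ii}$, $i\in A$, replaced by zero. At every $t\in[0,L]$, all entries of $Y$ have size at most $F(t)$. The columns of $Y$ lie in $U={\rm col}\,X+\bbK^A$ and its rows lie in $W={\rm row}\,X+\bbK^A$, where $\bbK^A$ is the coordinate subspace. Write $\dim U=|A|+p$ and $\dim W=|A|+p'$, so that $p,p'\le k$.

{\em Step 4: leading indices.} Let $t$ be irrational. For a nonzero $u\in\bbK^n$, exactly one index maximizes $\deg u_i+it$. Call it the {\em leading index} of $u$. It is nondecreasing in $t$. Vectors with distinct leading indices are linearly independent, and the projection of a subspace on the coordinates given by its leading indices is injective. Hence a subspace has exactly as many leading indices as its dimension.

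Let $I(t)\supseteq A$ be the set of leading indices of $U$. Fix an integer $b$. The vectors of $U$ that vanish on $I(t)\cap[1,b)$ form a subspace of dimension $|I(t)\cap[b,n]|$. Its leading indices are at least $b$ at time $t$, hence also at any irrational $t'>t$. Thus
\[
|I(t')\cap[b,n]|\ge|I(t)\cap[b,n]|\qquad\mbox{for all }b.
\]
Equivalently, $I(t')$ is obtained from $I(t)$ by moves $i\to i+1$ into vacant positions. Define $J(t)\supseteq A$ from $W$ in the same way, using $\deg w_j-jt$. It evolves by moves $j\to j-1$.

Pick an irrational $t_h$ in the interior of $T_h$, and put $I_h=I(t_h)$, $J_h=J(t_h)$. An entry attaining $F(t_h)$ leads both its column and its row of $Y$. So all $s_h$ such entries lie in $I_h\times J_h$.

{\em Step 5: few entries attain the maximum.} Define
\[
\Phi(I,J,d)=\sum_{i\in I}i-\sum_{j\in J}j+\#\{(i,j)\in I\times J:\ i-j\le d\}.
\]
A move $i\to i+1$ adds one to the first sum and removes at most one pair from the count, namely $(i,i-d)$. It therefore does not decrease $\Phi$. The same holds for a move $j\to j-1$.

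Start from $(I_1,J_1,-\infty)$. Raise $d$ to $d_1$, pass to $(I_2,J_2)$, raise $d$ to $d_2$, and so on, and finally raise $d$ to $+\infty$. The raise to $d_h$ gains at least $s_h$. The raise that crosses zero gains in addition the $|A|$ pairs $(i,i)$, $i\in A$. The sums of two $p$-element subsets of $\{1,\ldots,n\}$ differ by at most $p(n-p)$. Comparing the first and last values of $\Phi$, we get
\[
\sum_hs_h+|A|\le p(n-p)+p'(n-p')+(p+|A|)(p'+|A|).
\]
Put $\bar p=(p+p')/2\le k$. Since $|A|\le k$ and $p^2+p'^2-pp'\ge\bar p^2$,
\[
\sum_hs_h\le2\bar p(n+k)-\bar p^2+k^2-k\le2k(n+k)-k\le L-2 .
\]
This contradicts (\ref{low}). {\bf Q.E.D.}

\medskip
For a typical matrix of rank one, half as many samples are enough.

\begin{lemma}\label{birat}
For $a,b\in\bbC^n$ write $a(t)=\sum_ia_i\lambda_i^t$ and $b(t)=\sum_jb_j\lambda_j^{-t}$. For generic $\lambda$, the map
\[
\psi:\bbP^{n-1}\times\bbP^{n-1}\to\bbP^{2n-1},\qquad (a,b)\mapsto\big(a(t)b(t)\big)_{t=0}^{2n-1},
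\]
is everywhere defined, and every point outside a proper algebraic subset is alone in its fiber.
\end{lemma}

{\bf Proof.} For generic $\lambda$, all $n\times n$ minors of $(\lambda_i^t)$ and of $(\lambda_i^{-t})$, $0\le t<2n$, are nonzero. Then $a(\cdot)$ and $b(\cdot)$ have at most $n-1$ zeros each in this range, so $\psi$ is well defined.

Consider the points where $a(t)b(t)=0$ for $t=1,\ldots,2n-2$. There is exactly one, $P_B$, for each splitting of $\{1,\ldots,2n-2\}$ into sets $B$ and $B'$ of size $n-1$, with $b=0$ on $B$ and $a=0$ on $B'$. At $P_B$ we may take for $a(t)$ the determinant of $(\lambda_i^s)$ with rows indexed by $t$ and $B'$, and similarly for $b(t)$. Expanding along the column of $\lambda_1$ shows that the rational function
\[
\rho_B(\lambda)=\frac{a(2n-1)\,b(2n-1)}{a(0)\,b(0)}
\]
has order $\min B'+\max B-(2n-1)$ at $\lambda_1=0$.

For $B_0=\{2,\ldots,n\}$, we have $\min B_0'+\max B_0=n+1$. For $B=\{1,\ldots,n-1\}$ the sum is $2n-1>n+1$. Every other $B$ has $\max B\ge n$, and its sum equals $n+1$ only if $B=B_0$. Thus $\rho_{B_0}$ differs from all other $\rho_B$. For generic $\lambda$, the point $P_{B_0}$ is therefore alone in its fiber.

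At $P_{B_0}$, the differentials of $a(t)b(t)/(a(0)b(0))$, $1\le t\le2n-2$, are nonzero multiples of those of $a(t)/a(0)$, $t\in B_0'$, and of $b(t)/b(0)$, $t\in B_0$. These are independent, so $\psi$ is injective near $P_{B_0}$. By compactness, all points in some neighborhood of $P_{B_0}$ are alone in their fibers. The points that are not alone form a constructible set missing this neighborhood. Such a set lies in a proper algebraic subset. {\bf Q.E.D.}

\subsection{Generic edge weights}

It remains to pass from generic eigenvalues to generic weights on a given graph. Put
\begin{equation}\label{w}
w_i(v)=\ell_i(v)u_i(v)=\frac{\det(\lambda_iI-M^{(v)})}{\prod_{j\ne i}(\lambda_i-\lambda_j)},
\end{equation}
where $M^{(v)}$ is $M$ without row and column $v$.

\begin{lemma}\label{generic}
Suppose $\mathcal G$ has a loop at every node, and let $R$ be a nonzero polynomial in $n$ variables. For generic edge weights:
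\begin{enumerate}
\item[(a)] the eigenvalues of $M$ are distinct and nonzero, $R(\lambda)\ne0$, and all $w_i(v)$ are nonzero;
\item[(b)] for every $k\le n$ and every set of $k-1$ nodes $v$, the $k\times n$ matrix with rows $(w_1(v),\ldots,w_n(v))$ and $(1,\ldots,1)$ has no vanishing $k\times k$ minor.
\end{enumerate}
\end{lemma}

{\bf Proof.} Allow complex weights, and let $\mathcal U$ be the connected open set where the spectrum is simple. Matrices of $\mathcal U$ together with an ordering of their eigenvalues form a covering $\tilde{\mathcal U}$ of $\mathcal U$. The symmetric group acts transitively on its components. We show that there is only one.

The points $({\rm diag}\,d,d)$ all lie in one component. Transpositions along edges generate the symmetric group, so it suffices to show that this component is preserved by $(x\,y)$ for each edge $x\to y$ with $x\ne y$. Take a simple cycle through this edge. Give weight $s$ to $x\to y$, weight $1$ to the other edges of the cycle, weight $d_v$ to the loop at each $v$, and weight $0$ to all other edges. At $s=0$ the matrix is triangular up to relabeling, so it can be joined to ${\rm diag}\,d$ with constant spectrum. Its eigenvalues are the $d_v$ off the cycle and the roots of $\chi(z)=s$, where $\chi(z)$ is the product of $z-d_v$ over the cycle.

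Fix distinct nonzero $d_v$ for $v\ne x,y$, and take $d_x=-d_y=\delta$ small. Then $\chi$ has a simple critical point near $0$, with a nonzero critical value of order $\delta^2$. Let $s$ travel from $0$ once around this value and back. The two roots that start at $\pm\delta$ are exchanged, and the other eigenvalues return to their places. Hence $\tilde{\mathcal U}$ is connected.

Each quantity required to be nonzero is holomorphic on $\tilde{\mathcal U}$, and none vanishes identically. Indeed, at a diagonal matrix the eigenvalues are arbitrary distinct numbers, and a suitable ordering makes $(w_i(v))$ any prescribed permutation matrix. Any given $w_i(v)$, or any given minor in (b), can thus be made $\pm1$. The product of all these quantities over all orderings is therefore not identically zero. By (\ref{w}) and symmetry, it is a rational function of the weights. Its numerator times the discriminant of $M$ is the required polynomial. {\bf Q.E.D.}

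\medskip
We can now prove our first main result. At any fixed temperature, it applies to almost every choice of edge lengths.

\begin{thm}\label{thm1}
Let $\mathcal G$ be strongly connected with a loop at every node. For generic edge weights, the following hold for every node $v$ and every $N\ge2n-1$.
\begin{enumerate}
\item[(i)] Two bridges with the same readings at $v$ at $4n+9$ consecutive times are equal. More generally, let $r\le n/2$. Two mixtures of $r$ bridges are equal if they share $4r(n+2r)+1$ consecutive readings at $v$ and one reading at each of $2r-2$ other nodes.
\item[(ii)] Given $2n$ consecutive times, almost every bridge is determined among all bridges by its readings at $v$ at these times. This remains true if the readings are known only up to a common factor.
\item[(iii)] Given fewer than $2n-2$ pairs of a node and a time, almost every bridge shares the corresponding readings with a continuum of other bridges.
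\end{enumerate}
\end{thm}

{\bf Proof.} Apply Lemma \ref{generic}, taking for $R$ the product of the polynomials supplied by Lemma \ref{birat} and by Lemma \ref{zeros} for $2\le k\le n$. Let $t_0$ be the first of the consecutive times.

(i) Put $k=2r$. Let $C$ be the difference of the two matrices in (\ref{spec}). It has rank at most $k$, and so does
\[
X_{ij}=C_{ij}\,\ell_i(v)u_j(v)(\lambda_i/\lambda_j)^{t_0}.
\]
By Lemma \ref{zeros}, $X$ is diagonal. Since no $\ell_i(v)$ or $u_j(v)$ vanishes, $C$ is diagonal, with at most $k$ nonzero entries. By (\ref{spec}), each of the $k-1$ nodes with a common reading gives $\sum_iC_{ii}w_i(\cdot)=0$. Both flows have mass one, which gives $\sum_iC_{ii}=0$. Lemma \ref{generic}(b) now yields $C=0$.

(ii) By (\ref{read}), $q_{t_0+t}(v)=a(t)b(t)$ with
\[
a_i=\lambda_i^{t_0}\ell_i(v)\,u_i^\top\hat\varphi,\qquad b_j=\lambda_j^{N-t_0}u_j(v)\,\ell_j^\top\varphi.
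\]
These are invertible linear functions of $\hat\varphi$ and $\varphi$. A proper algebraic subset meets the product of the real simplices in a null set, so Lemma \ref{birat} gives the claim.

(iii) Because of the loops, $M^N>0$. The readings define a real analytic map from the interior of the product of simplices to a space of smaller dimension. It has constant rank on an open set of full measure, and there its fibers have positive dimension. {\bf Q.E.D.}

\medskip
The normalization of the total mass, whose role is stressed in \cite{PP}, supplies the last equation in (i). Mixtures of $r$ bridges depend on $r(2n-r)-1$ parameters, so the order $rn$ in (i) is optimal as well.

\section{Arbitrary prior and noisy readings}\label{all}

We now drop both the loops and the genericity. Let $1,\lambda_2,\ldots,\lambda_n$ be the eigenvalues of $\Pi$, with multiplicity, and put
\[
\gamma=1-\max_{i\ge2}|\lambda_i|,\qquad H=\sum_{i\ge2}\frac1{1-|\lambda_i|},\qquad \pi_*=\min_x\pi(x),
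\]
\begin{equation}\label{tau}
\tau=\Big\lceil5H+\frac5{2\gamma}\log\frac{40\sqrt H}{\pi_*}\Big\rceil .
\end{equation}
For a nonnegative spectrum, $H$ is Kemeny's constant, the mean time needed to reach a node drawn from $\pi$. Note that $\tau$ involves neither $S$ nor $\Glin$. If $\gamma$ is bounded below and $\pi_*\ge e^{-n}$, then $\tau=O(n)$.

\subsection{Transients}

Call a real sequence $(a_t)_{t\ge0}$ a {\em transient} if
\[
\sum_{t\ge0}a_tz^t=\frac{p(z)}{\prod_{i\ge2}(1-\lambda_iz)},\qquad\deg p\le n-2 .
\]
Transients form a vector space. Row vectors with zero sum form an invariant subspace of both $\Pi$ and $\bar\Pi$, with eigenvalues $\lambda_2,\ldots,\lambda_n$. By Cramer's rule, $(\alpha\Pi^t)(v)$ and $(\alpha\bar\Pi^t)(v)$ are transients for every such $\alpha$.

The next estimate is of Bernstein--Walsh type. Blaschke products were used to bound the convergence of Markov chains in \cite{SRW}.

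\begin{lemma}\label{trans}
Every transient satisfies $\sum_te^{\frac45\gamma(t-5H)}a_t^2\le\|a\|^2$. If $|a_t|\le1$ for all $t$, then $\|a\|\le4\sqrt H$.
\end{lemma}

{\bf Proof.} Let $\hat a(z)=\sum_ta_tz^t$ and $\Theta(z)=\prod_{i\ge2}(z-\bar\lambda_i)/(1-\lambda_iz)$. Then $|\Theta|=1$ on the unit circle, and $\hat a/\Theta$ is a power series in $1/z$ that converges for $|z|\ge1$. Its mean square on the circle of radius $\rho=1+\gamma/2$ is thus at most $\|a\|^2$. On that circle, the $i$th factor of $\Theta$ has modulus at most
\[
\frac{\rho-|\lambda_i|}{1-|\lambda_i|\rho}=1+\frac{(\rho-1)(1+|\lambda_i|)}{1-|\lambda_i|\rho}\le1+\frac{2\gamma}{1-|\lambda_i|}.
\]
Parseval's identity gives $\sum_t\rho^{2t}a_t^2\le e^{4\gamma H}\|a\|^2$. Since $\rho\ge e^{2\gamma/5}$, the first claim follows.

In particular, the times $t\ge\lceil5H+1/\gamma\rceil$ carry at most half of $\|a\|^2$. There are at most $7H$ earlier times, because $1\le1/\gamma\le H$. So $|a_t|\le1$ implies $\|a\|^2\le14H$. {\bf Q.E.D.}

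\medskip
From now on $N\ge3\tau$. Put $D=4\sqrt H/\pi_*\ge8$ and $\epsilon=1/(10D)\le1/80$. By (\ref{tau}), Lemma \ref{trans} and the Cauchy--Schwarz inequality, all transients satisfy
\begin{equation}\label{tails}
\Big(\sum_{t\ge\tau}a_t^2\Big)^{1/2}\le\epsilon\|a\|,\qquad\sum_{t=0}^N|a_tb_{N-t}|\le\epsilon^2\|a\|\,\|b\| .
\end{equation}
The transient $\Pi^t(x,y)/\pi(y)-1$ has norm at most $D$. Hence
\begin{equation}\label{mix}
|\Pi^N(x,y)/\pi(y)-1|\le1/10\qquad\mbox{for all }x,y.
\end{equation}

\subsection{The full bridge}

Let $\cK$ be the compact convex set of triples
\[
\xi=(\zeta,\alpha,\beta)=\big(\zeta,\ \zeta(\mu-\pi),\ \zeta(\eta-\pi)\big),
\]
where $1/2\le\zeta\le2$ and $\mu,\eta$ are probability vectors. By (\ref{mix}), a bridge gives a point of $\cK$ with $\zeta=1/Z$. Its readings (\ref{read2}) split as $q=\cL\xi+\cN(\xi)$, where
\begin{eqnarray*}
(\cL\xi)_t(v)&=&\zeta\pi(v)+(\alpha\Pi^t)(v)+(\beta\bar\Pi^{N-t})(v),\\
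\cN(\xi)_t(v)&=&\frac{(\alpha\Pi^t)(v)\,(\beta\bar\Pi^{N-t})(v)}{\zeta\pi(v)} .
\end{eqnarray*}
The nonlinear part is small relative to the linear part in every direction, including those that the sensors barely see.

\begin{lemma}\label{contr}
Assume (\ref{kalman}) and $N\ge3\tau$. For all $\xi,\xi'\in\cK$,
\begin{eqnarray*}
\|\cN(\xi)-\cN(\xi')\|&\le&\tfrac1{16}\,\|\cL(\xi-\xi')\|,\\
\|\alpha-\alpha'\|_1+\|\beta-\beta'\|_1&\le&11\,\Glin\,\|\cL(\xi-\xi')\| .
\end{eqnarray*}
\end{lemma}

{\bf Proof.} Fix $v\in S$. By Lemma \ref{trans}, the transients
\[
f_t=\frac{(\alpha\Pi^t)(v)}{\zeta\pi(v)},\qquad g_t=\frac{(\beta\bar\Pi^t)(v)}{\zeta\pi(v)}
\]
have norm at most $D$. Define $f',g'$ from $\xi'$ in the same way, and put
\[
a=\zeta f-\zeta'f',\quad b=\zeta g-\zeta'g',\quad c=\zeta-\zeta',\quad s=\|a\|+\|b\|+\sqrt\tau\,|c| .
\]
The component of $\cL(\xi-\xi')$ at $v$, divided by $\pi(v)$, is $c+a_t+b_{N-t}$. Let $\delta$ be the norm of this sequence on $0\le t\le N$.

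Restricting it to $\tau\le t<2\tau$ and using (\ref{tails}), we get $\sqrt\tau|c|\le\delta+\epsilon s$. Restricting it to $t<\tau$, we get
\[
\|a\|\le\delta+\sqrt\tau|c|+\epsilon\|b\|+\epsilon\|a\|\le2(\delta+\epsilon s).
\]
The times $t>N-\tau$ give the same bound for $\|b\|$. Thus $s\le5\delta+s/16$, that is, $s\le16\delta/3$.

The component of $\cN(\xi)-\cN(\xi')$ at $v$, divided by $\pi(v)$, is
\[
a_tg_{N-t}+f'_tb_{N-t}-cf'_tg_{N-t}.
\]
By (\ref{tails}), its norm is at most $\epsilon^2D^2s=s/100\le\delta/16$.

Multiply by $\pi(v)$ and sum the squares over $v\in S$. The last bound gives the first inequality. The bounds $\|a\|,\|b\|\le16\delta/3$ and the definition of $\Glin$ give the second. {\bf Q.E.D.}

\begin{thm}\label{thm2}
Let $\mathcal G$ be strongly connected and aperiodic, with arbitrary positive edge weights, and let $N\ge3\tau$. For every nonempty set of sensors $S$,
\[
\Glin\le\Gamma_N\le32\,\Glin .
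\]
The readings on $S$ determine every bridge if and only if (\ref{kalman}) holds.
\end{thm}

{\bf Proof.} In view of Section \ref{back}, only the upper bound under (\ref{kalman}) remains. Take two bridges, and put
\[
\Sigma=\|\alpha-\alpha'\|_1+\|\beta-\beta'\|_1,\qquad\Delta=\|\mu-\mu'\|_1+\|\eta-\eta'\|_1 .
\]
Lemma \ref{contr} gives $\|q-q'\|\ge\frac{15}{16}\|\cL(\xi-\xi')\|$, and hence $\Sigma\le12\,\Glin\|q-q'\|$.

By (\ref{read2}) and (\ref{mix}), $Z,Z'\in[0.9,1.1]$ and $|Z-Z'|\le\Delta/10$. Moreover,
\[
\mu-\mu'=Z(\alpha-\alpha')+(Z/Z'-1)(\mu'-\pi),
\]
and likewise for $\eta-\eta'$. So $\Delta\le1.1\,\Sigma+4\Delta/9$, which gives $\Delta\le2\Sigma$.

Finally, (\ref{mix}) gives $\|ZQ-Z'Q'\|_1\le1.1\,\Delta$. Therefore
\[
\|Q-Q'\|_1\le\frac{\|ZQ-Z'Q'\|_1+|Z-Z'|}{Z}\le\frac43\,\Delta\le32\,\Glin\|q-q'\| .
\]
{\bf Q.E.D.}

\subsection{An iterative algorithm}

Let $\tilde q$ be a noisy version of the readings $q$ of a bridge with parameter $\xi$. Starting from any $\xi^0\in\cK$, solve the convex least squares problems
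\[
\xi^{j+1}={\rm argmin}\,\big\{\|\cL\xi'+\cN(\xi^j)-\tilde q\|:\ \xi'\in\cK\big\}.
\]

\begin{cor}
Assume (\ref{kalman}) and $N\ge3\tau$. Then
\[
\|\alpha^j-\alpha\|_1+\|\beta^j-\beta\|_1\le11\,\Glin\Big(16^{-j}\|\cL(\xi^0-\xi)\|+\tfrac{16}{15}\|\tilde q-q\|\Big).
\]
If $\tilde q=q$, then $\xi^j\to\xi$ geometrically.
\end{cor}

{\bf Proof.} The array $\cL\xi^{j+1}$ is the Euclidean projection of $\tilde q-\cN(\xi^j)$ on the convex set $\cL\cK$. This set contains $\cL\xi=q-\cN(\xi)$. Projections are nonexpansive, so Lemma \ref{contr} gives
\[
\|\cL(\xi^{j+1}-\xi)\|\le\tfrac1{16}\|\cL(\xi^j-\xi)\|+\|\tilde q-q\| .
\]
Iterate and apply the second inequality of that lemma. The remaining coordinate $\zeta^j$ is a linear function of $\cL\xi^j$, $\alpha^j$ and $\beta^j$. {\bf Q.E.D.}

\subsection{Sensor placement}

\begin{cor}
For generic edge weights and $N\ge3\tau$, a nonempty set $S$ determines every bridge if and only if the nodes outside $S$ can be assigned pairwise distinct successors, and also pairwise distinct predecessors. A smallest such $S$ can be found in polynomial time.
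\end{cor}

{\bf Proof.} By the structural controllability theorem \cite{Lin,SP}, the first rank in (\ref{kalman}) is $n$ for generic weights if every node is accessible from the inputs and $[M,E]$ has generic rank $n$. Otherwise it is never $n$. Accessibility holds by strong connectivity. The rank condition says that the rows of $M$ outside $S$ are generically independent, which means that those nodes have distinct successors. Transposition gives the condition on predecessors. Now apply Theorem \ref{thm2}.

The two conditions define transversal matroids on $\cX$. A largest common independent set is found in polynomial time by matroid intersection \cite{Ed}. Take its complement for $S$, or any single node if the complement is empty. {\bf Q.E.D.}

\section{An example}\label{ex}

Fix any $N\ge1$ and put $\lambda=4^{-1/N}$. Consider two independent switches. At each step, a switch keeps its state with probability $\lambda$. Otherwise it is reset, and is then on with probability $1/4$. The number of switches that are on is a reversible chain on $\{0,1,2\}$, with positive transition probabilities and eigenvalues $1,\lambda,\lambda^2$. Place the sensor at node $2$.

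For $a,b\in[-1,3]$, let $\mu_{a,b}$ be the law obtained when the switches start on independently with probabilities $(1+a)/4$ and $(1+b)/4$. Then
\[
(\mu_{a,b}\Pi^t)(2)=\tfrac1{16}(1+a\lambda^t)(1+b\lambda^t).
\]
These sequences span a space of dimension three and $\bar\Pi=\Pi$, so (\ref{kalman}) holds. If $ab=4=\lambda^{-N}$, the right side equals $\frac1{16}\lambda^t(\kappa_t+a+b)$, where $\kappa_t=\lambda^{-t}+\lambda^{t-N}=\kappa_{N-t}$.

Take $\mu=\mu_{2,2}=(1,6,9)/16$ and $\eta=\mu_{3,4/3}=(0,5,7)/12$. By (\ref{read2}),
\[
q_t(2)=\frac{(\kappa_t+4)(\kappa_t+13/3)}{64\,Z}.
\]
Exchanging $\mu$ and $\eta$ preserves $Z$, by reversibility, and hence preserves all readings. Yet only one of the two bridges has initial mass at node $0$.

Thus, whatever the number of readings, genericity in Theorem \ref{thm1}(i) cannot be replaced by Kalman's conditions. Moreover, $3/4=1-\lambda^N\le N(1-\lambda)$, so $N\ge3H/8$, while $\tau=O(H\log H)$. The horizon in Theorem \ref{thm2} is therefore optimal for this family up to a logarithmic factor.

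\section{Conclusion}

A regularized optimal transport over a network is determined by its marginals at very few nodes, provided these are followed in time. With loops and generic lengths, one node and a linear number of readings are enough. For any aperiodic prior and $N\ge3\tau$, recovering both marginals is as well conditioned, up to a constant, as the two linear half-bridge problems.

Theorem \ref{thm1} is a uniqueness statement for exact data. It provides no efficient algorithm, and the sensitivity to noise is always at least $\Glin$, which can be very large for one sensor. Theorem \ref{thm2} identifies $\Glin$ as the quantity to reduce when sensors are added. We have not determined the least number of readings, between $2n-2$ and $4n+9$, that recovers every bridge. Nor do we know whether a linear number suffices in general for graphs without loops.

\appendix
\section{Continuous case with point sensors}\label{cont}

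Let the prior be Brownian motion on a closed connected Riemannian manifold, over a real horizon $N$. With respect to normalized volume, its heat kernel is
\[
k_t(x,y)=1+\sum_{j\ge1}e^{-\theta_jt}\phi_j(x)\phi_j(y),\qquad\theta_j>0.
\]
A bridge is given by two probability measures $\mu,\eta$. As in (\ref{read2}), its density at $0<t<N$ is
\[
q_t(v)=Z^{-1}f_t(v)\,g_{N-t}(v),\qquad f_t=\int k_t(x,\cdot)\,\mu(dx),\quad g_t=\int k_t(y,\cdot)\,\eta(dy).
\]
Let $t_1$ be any time with $\max_xk_{t_1}(x,x)<2$.

\begin{thm}
Let $N>2t_1$, and let $S$ be a nonempty set of points. The values $q_t(v)$, for $v\in S$ and $t$ in an arbitrary nonempty open subinterval of $(0,N)$, determine every bridge if and only if no nonzero eigenfunction of the Laplacian vanishes on all of $S$.
\end{thm}

{\bf Proof.} Suppose a real eigenfunction $\phi\neq0$ vanishes on $S$. It is nonconstant, so it has mean zero. For small $\delta$, the half-bridges with initial densities $1\pm\delta\phi$ have the same readings.

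For the converse we use the classical uniqueness argument for Wiener--Hopf factorization. Let two bridges have the same readings, and fix $v\in S$. The functions $f_z,f'_z,g_z,g'_z$, evaluated at $v$, are holomorphic for ${\rm Re}\,z>0$. By the Cauchy--Schwarz inequality, for ${\rm Re}\,z\ge t_1$ they differ from $1$ by at most $\max_xk_{t_1}(x,x)-1<1$. They tend to $1$ as ${\rm Re}\,z\to\infty$.

Equality of the readings extends analytically to $0<{\rm Re}\,z<N$. Hence the functions
\[
\frac{f_z}{f'_z}\quad({\rm Re}\,z>t_1)\qquad\mbox{and}\qquad\frac{Z\,g'_{N-z}}{Z'\,g_{N-z}}\quad({\rm Re}\,z<N-t_1)
\]
agree on a strip and together define a bounded entire function. By Liouville's theorem it is constant. Its limits as ${\rm Re}\,z\to\pm\infty$ give $Z=Z'$, $f=f'$ and $g=g'$ at $v$.

By uniqueness of Dirichlet series, the projections of $\mu-\mu'$ and $\eta-\eta'$ on each eigenspace vanish at every $v\in S$. By hypothesis these projections are zero. Thus $\mu=\mu'$ and $\eta=\eta'$. {\bf Q.E.D.}

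\medskip
In dimension at least two, the Laplacian has simple spectrum for a residual set of metrics \cite{Uh}, and nodal sets have zero volume. For such metrics and $N>2t_1$, the record at almost any single point determines both marginals.

\end{document}
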